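# MULTI-ITEM INVENTORY OPTIMIZATION FROM A DEMAND SIMULATOR: A POLYNOMIAL-TIME APPROXIMATION SCHEME WITH SPARE CAPACITY, AND NONE WITHOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the replenishment of $N$ divisible items that share a warehouse for $T$ rounds, with unsold stock carried over. Known dynamic regret bounds for this problem become vacuous when the best policy keeps changing its stock mix. We ask when the best policy itself can be matched. Demand is an arbitrary exogenous, observed stochastic process, accessible through a conditional simulator. Losses are nonnegative, convex, Lipschitz, and separable across items. For every fixed $\varepsilon>0$, we give an algorithm that never exceeds the capacity and runs in expected time polynomial in $N$, $T$, and $1/\delta$. Its expected loss is at most $1+\varepsilon$ times that of the best policy for a warehouse smaller by the factor $1-\varepsilon$, plus a normalized error $\delta$. We also prove that the spare capacity cannot be removed. Against the best policy for the same warehouse, and with the same additive allowance, every algorithm with polynomially many simulator calls has worst-case approximation ratio $N^{\Omega(1)}$. This lower bound is unconditional and holds for the Newsvendor loss.

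## 1 INTRODUCTION

Stocking many items in one warehouse is a classical problem of inventory management (Ignall & Veinott, 1969). Its difficulty comes from carryover. A unit that fails to sell keeps its space, and another item may need that space later.

Online inventory optimization (OIO) treats this problem without a demand model (Hihat et al., 2023). For non-stationary environments, Ichikawa et al. (2026) obtain a dynamic regret of $\tilde{\mathcal O}(\sqrt{L_{\max}(1+P_T)T})$. Here $L_{\max}$ is the sell-out period and $P_T$ is the path-length of the comparator.

This guarantee covers slow changes only. Consider two items and a capacity $D$. Let the first item have demand $D$ in odd rounds, and the second in even rounds. The best policy has zero Newsvendor loss and $L_{\max}=2$. Yet its path-length is $2D(T-1)$, so the bound is linear in $T$. Seasons and promotions produce the same effect. Ichikawa et al. (2026, Appendix C) also consider comparators that obey the carryover constraint, but bound their path-length only by the total demand.

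To follow fast changes, a policy needs information about the future. A general way to supply it is a simulator that samples the future given the past. This leads to our question: *given a simulator, can a polynomial-time algorithm match the best feasible policy, however the demand fluctuates?*

There are two obstacles. First, the value of a unit of space depends on later orders for all items, which depend on still later orders. Direct simulation therefore builds a tree of size exponential in $T$. Second, a well-run warehouse rarely loses a sale, so the optimal loss may be far below $T$. An additive error of $\varepsilon T$ can then exceed the entire optimal loss.

**Table 1:** Guarantees under non-stationary demand, in normalized units. $\mathrm{OPT}_\beta$ is the optimal expected loss when the shared capacity is multiplied by $\beta$. The first row concerns a different information model from ours.

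| Reference | Problem | Access | Guarantee |
|---|---|---|---|
| Ichikawa et al. (2026) | Shared warehouse | Subgradients | Regret $\tilde{\mathcal O}(\sqrt{L_{\max}(1+P_T)T})$ |
| Levi et al. (2007) | One item | Conditional laws | $2\,\mathrm{OPT}$ |
| Cetin et al. (2025); Zhang & Jaillet (2025) | Multistage programs | Simulator | Additive error $\varepsilon T$ |
| **Theorem 2** | Shared warehouse, separable losses | Simulator, polynomial time for fixed $\varepsilon$ | $(1+\varepsilon)\mathrm{OPT}_{1-\varepsilon}+\delta$ |
| **Corollary 2** | Shared warehouse, Newsvendor loss | Simulator, polynomially many calls | $N^{o(1)}\mathrm{OPT}_1+\delta$ is impossible |

### 1.1 Contributions

The answer depends on whether the algorithm has a small fraction of spare capacity.

**Theorem 1** (Informal)**.** *Suppose that demand is exogenous, observed, and given by a conditional simulator, and that the losses are nonnegative, convex, Lipschitz, and separable.*

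1. *For every fixed $\varepsilon>0$, an algorithm that always respects the capacity achieves expected loss at most $(1+\varepsilon)\mathrm{OPT}_{1-\varepsilon}+\delta$ in expected time polynomial in $N$, $T$, and $1/\delta$.*
2. *No algorithm with polynomially many simulator calls guarantees expected loss at most $N^{o(1)}\mathrm{OPT}_1+\delta$.*

The first statement needs no bound on the path-length or the sell-out period, and no independence or Markov property. It also allows several simultaneous constraints, such as volume and weight. The second statement allows unlimited computation.

For the upper bound, we express carryover through constraints on pairs of stock layers. Spare capacity lets multiplicative weights enforce these constraints in logarithmically many iterations. The main step is to sample *exactly* from the weights of each iteration, at a cost only a constant factor above that of the previous iteration. This keeps the total cost polynomial.

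For the lower bound, we hide a small set of items that are best left unstocked. We nest this construction so that every additional round multiplies the required number of samples by a power of $N$.

## 2 RELATED WORKS

**Inventory Management.** Shi et al. (2016) study learning with a shared warehouse under stationary demand. Hihat et al. (2023) and Ichikawa et al. (2026) allow adversarial losses, and Pineci & Xu (2026) obtain path-length bounds for general convex capacity sets. We borrow two ideas from this line. Our targets are computed without reference to the current stock, as in Ichikawa et al. (2026), and an update is skipped when it is infeasible, as in Hihat et al. (2023).

For arbitrarily correlated demand, Levi et al. (2007) give a 2-approximation for one item. Levi et al. (2008) extend it to limits on order sizes. We know of no published polynomial-time constant-factor guarantee for a shared warehouse under arbitrary demand processes. Our stock layers are a form of the unit decomposition used by Levi et al. (2007) and Muharremoglu & Tsitsiklis (2008). Comparison with a smaller store is the resource augmentation of Sleator & Tarjan (1985).

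**Multistage Stochastic Optimization.** The schemes of Swamy & Shmoys (2012) take polynomial time for a fixed number of stages. The closest algorithms to ours are those of Cetin et al. (2025) and Zhang & Jaillet (2025). They run a first-order method on the whole scenario tree and recursively evaluate only the coordinates that are needed. We adopt this viewpoint. With other parameters bounded, their error is $\varepsilon T$ at a cost of $\exp(\mathrm{poly}(1/\varepsilon))$ per decision. This does not give a polynomial-time multiplicative guarantee when the optimum is small.

**Sampling Techniques.** We use the multiplicative weights method (Plotkin et al., 1995). Drawing from its weights by rejection appears in boosting by filtering (Freund, 1995). Our estimator of total weight combines the telescoping product of Jerrum et al. (1986) with multilevel sample sizes (Giles, 2008). Kapralov et al. (2020) use a related recursion to estimate matchings. The level-by-level simulation in our lower bound follows the style of composition arguments in query complexity (Gavinsky et al., 2019).

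## 3 PROBLEM SETTING

Let $\xi=(\xi_1,\dots,\xi_{T+1})$ be a random sequence of observations in a standard Borel space. Its law is unaffected by the decisions. In round $t$, the decision maker knows $\xi_{\le t}$ and the carryover stock $x_t$, and chooses an order-up-to level $y_t\ge x_t$. The demand $d_t\in\mathbb R^N_{\ge0}$ is a function of $\xi_{\le t+1}$, and
$$x_1=\mathbf 0,\qquad x_{t+1}=(y_t-d_t)^+ .$$

Fix a matrix $A\in[0,1]^{M\times N}$ with $M\ge1$ and no zero row. Define
$$\mathcal C_\beta=\Big\{y\in[0,D]^N:\ \sum_i A_{mi}y^i\le\beta D\ \text{ for all } m\in[M]\Big\}.$$
The decision maker must keep $y_t\in\mathcal C_1$. A single row of ones gives the warehouse of Ichikawa et al. (2026).

The loss is $\ell_t(y)=\sum_i\ell^i_t(y^i)$. Each $\ell^i_t:[0,D]\to\mathbb R_{\ge0}$ is convex, $G$-Lipschitz, integrable, and determined measurably by $\xi$. The Newsvendor loss $h^i(y^i-d^i_t)^++p^i(d^i_t-y^i)^+$ is the main example.

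### 3.1 Simulator

Given a history $\xi_{\le t}$, the simulator returns a fresh sample of $\xi$ from its conditional law. We charge unit time for a simulator call, a real arithmetic operation, a uniform random number, and the evaluation of a demand or a one-sided loss derivative on a given path.

**Remark 1.** If the observations of different rounds are independent, a simulator call can be answered with an unused record of an independent, identically distributed past season. Demands may still be non-stationary within the season and correlated across items.

### 3.2 Benchmark

A *policy* chooses $u_t\ge\mathbf 0$ as a function of $\xi_{\le t}$, subject to $u_{t+1}\ge u_t-d_t$. We write
$$\mathrm{OPT}_\beta=\inf\Big\{\mathbb E\sum_{t=1}^T\ell_t(u_t):\ u\text{ is a policy with }u_t\in\mathcal C_\beta\text{ for all }t\Big\}.$$
The benchmark knows the law of $\xi$ and has unlimited computation. Randomization does not lower the infimum.

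## 4 PROPOSED ALGORITHMS

Rescale so that $D=G=1$. For $\varepsilon,\delta\in(0,1/2]$, set
$$\beta=1-\varepsilon,\quad \sigma=\frac\varepsilon5,\quad \eta=\frac\sigma4,\quad\theta=\frac\sigma3,\quad\gamma=\frac{\theta^4}4,\quad n_1=\lceil\gamma^{-2}\rceil,$$
$$\kappa=\Big\lceil\frac{(M+1)NT}{\sigma\delta}\Big\rceil,\qquad n_0=\kappa^{12},\qquad K=\Big\lceil\frac{24\ln\kappa}{\eta\sigma}\Big\rceil .$$
The parameters in the first line depend on $\varepsilon$ only, and $\kappa\ge40$. Let $\psi(z)=(z-3\sigma)^+/(1-3\sigma)$, and let $\vee$ denote the coordinatewise maximum.

> **Algorithm 1** Inventory optimization with a simulator
>
> In each round $t=1,\dots,T$:
> 1. For each item $i$, draw $n_0$ independent uniform heights $v\in(0,1]$.
> 2. For each height, average $n_0$ calls to $\mathrm{Bit}_k(i,t,v,\xi_{\le t})$ of Alg. 2, each with an independent uniform $k\in\{0,\dots,K-1\}$. Apply $\psi$ to the average.
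> 3. Let the target $\hat y^i_t$ be the mean of these $n_0$ values.
> 4. If $x_t\vee\hat y_t\in\mathcal C_1$, set $y_t=x_t\vee\hat y_t$. Otherwise set $y_t=x_t$.

Section 4.1 rewrites the problem with pairwise constraints. Section 4.2 defines the sampling routines, and Section 4.3 states the guarantee. The omitted proofs are in the appendix.

### 4.1 Layers and Edges

Let $b^i_t(v)$ and $h^i_t(v)$ be the negative and positive parts of the left derivative of $\ell^i_t$ at $v\in(0,1]$. Then $b^i_t$ is nonincreasing, $h^i_t$ is nondecreasing, and $b^i_t+h^i_t\le1$. Moreover,
$$\ell^i_t(y)=\min\ell^i_t+\int_y^1b^i_t(v)\,dv+\int_0^yh^i_t(v)\,dv.\tag{1}$$

We use two kinds of variables, both with values in $[0,1]$.

- An *order vertex* $(i,s,v,\xi_{\le s})$ carries $z^i_s(v)$. It indicates that item $i$ is ordered up to height at least $v$ in round $s$.
- A *stock vertex* $(m,i,t,v,\xi_{\le t})$, with $0\le m\le M$, carries $a^{m,i}_t(v)$. For $m=0$, it indicates that the holding cost of this layer is paid. For $m\ge1$, it indicates that resource $m$ is reserved for the layer.

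Heights lie in $(0,1]$. By convention, $a^{m,i}_t(v)=1$ for $v\le0$, and $A_{0i}=1$. The objective is
$$\Phi(z,a)=\mathbb E\sum_{i,t}\Big(\min\ell^i_t+\int_0^1\big[b^i_t(1-z^i_t)+h^i_t\,a^{0,i}_t\big]dv\Big).$$

Write $d^i_{s:t}=\sum_{r=s}^{t-1}d^i_r$. A layer at height $v$ in round $s$ has sunk to height $v-d^i_{s:t}$ by round $t$. For $s\le t$, the *edge* $e=(m,i,s,t,v,\xi_{\le t})$ joins the corresponding order vertex and stock vertex. Its *gap* is
$$\Delta(e)=z^i_s(v)-a^{m,i}_t(v-d^i_{s:t}).$$
We give edges the measure $\mu$ defined by
$$\int f\,d\mu=\mathbb E\sum_{m=0}^M\sum_i\sum_{s\le t}A_{mi}\int_0^1 f(m,i,s,t,v,\xi_{\le t})\,dv .$$
Its total mass is at most $\kappa^2$.

A policy $u$ in $\mathcal C_\beta$ defines $z^i_t(v)=a^{m,i}_t(v)=\mathbf 1[v\le u^i_t]$. These variables satisfy
$$\Phi(z,a)=\mathbb E\sum_t\ell_t(u_t),\qquad\Delta\le0,\qquad\sum_iA_{mi}\int_0^1a^{m,i}_t\,dv\le\beta\quad(m\ge1).\tag{2}$$

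### 4.2 Sampling from the Multiplicative Weights

**Definition 1** (Star)**.** A star is one of the following measures on edges.

- The star of an order vertex $(i,s,v,\xi_{\le s})$ has mass $(T-s+1)\sum_{m=0}^MA_{mi}$. It picks $m$ in proportion to $A_{mi}$, picks $t\ge s$ uniformly, and draws $\xi_{\le t}$ conditionally on $\xi_{\le s}$.
- The star of a stock vertex $(m,i,t,v,\xi_{\le t})$ is the counting measure on its edges. There is one edge for each $s\le t$ with $v+d^i_{s:t}\le1$.
- For $m\ge1$, the *resource star* of $(m,t,\xi_{\le t})$ is the integral of the stars of its stock vertices against $\nu=\sum_iA_{mi}\,dv$. It gives $(i,s)$ the mass $A_{mi}(1-d^i_{s:t})^+$, with order height uniform on $(d^i_{s:t},1]$.

Every star $S$ has a known positive mass $|S|$, and $S/|S|$ can be sampled in polynomial time.

> **Algorithm 2** Routines of level $k\ge0$. Every call uses fresh randomness.
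>
> **$\mathrm{Draw}_k(S)$.** If $k=0$, sample from $S/|S|$. Otherwise, draw $e\leftarrow\mathrm{Draw}_{k-1}(S)$ and accept it with probability $(1+\eta\,\mathrm{Gap}_{k-1}(e))/(1+\eta)$. Repeat until an edge is accepted, and return it.
>
> **$\mathrm{Mass}_k(S)$.** For $0\le j<k$, let $\hat g_j$ be the mean of $n_1(k-j)^2$ independent copies of $\mathrm{Gap}_j(\mathrm{Draw}_j(S))$. Return $\kappa^{-4}|S|\prod_{j<k}(1+\eta\hat g_j)$. For a vertex $p$, $\mathrm{Mass}_k(p)$ refers to its star.
>
> **$\mathrm{Bit}_k(p)$.** Return 1 under the following condition, and 0 otherwise.
> - *Order vertex $(i,t,v,\xi_{\le t})$.* The condition is $\mathrm{Mass}_k(p)\le\hat b$, where $\hat b$ averages $b^i_t(v)$ over $n_0$ continuations of $\xi_{\le t}$.
> - *Stock vertex with $m=0$.* The condition is $\hat h\le\mathrm{Mass}_k(p)$, where $\hat h$ averages $h^i_t(v)$ in the same way.
> - *Stock vertex with $m\ge1$ and resource star $S$.* To score a vertex $p'$, compute $\mathrm{Mass}_k(p')/\mathrm{Mass}_k(S)$. Let $\hat\zeta$ be a score of $p$. Let $\hat\zeta_1,\dots,\hat\zeta_{n_1}$ be scores of the stock ends of $n_1$ calls to $\mathrm{Draw}_k(S)$. Rank the scores, breaking ties by independent uniform numbers, and set $\hat F=n_1^{-1}\sum_{j:\,\hat\zeta_j\text{ ranks above }\hat\zeta}1/\hat\zeta_j$. The condition is $\hat\zeta\ge\theta$ and $\hat F\le\beta+\theta$.
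>
> **$\mathrm{Gap}_k(e)$.** Return $\mathrm{Bit}_k(\text{order end})-\mathrm{Bit}_k(\text{stock end})-\sigma$. The second bit is 1 if its height is nonpositive.

Let $z^k$ and $a^k$ be the expected outputs of $\mathrm{Bit}_k$, and let $\Delta^k$ be their gap. These are deterministic functions of the vertices and edges. Define
$$\phi^0=\kappa^{-4},\qquad\phi^{k+1}=\phi^k\big(1+\eta(\Delta^k-\sigma)\big),\qquad Z^k(S)=\int\phi^k\,dS.\tag{3}$$
The weights $\phi^k$ are never stored. The key lemma shows that the routines nevertheless give access to them.

**Lemma 1.** *For every level $k$, the following hold.*

1. *$\mathrm{Draw}_k(S)$ has law exactly $\phi^k\,dS/Z^k(S)$.*
2. *Let $Y=\mathrm{Mass}_k(S)/Z^k(S)$, and let $Y'$ be an independent such ratio for any star. Then $\mathbb E|Y-1|\le\gamma$ and $\mathbb E|Y/Y'-1|\le\gamma$.*
3. *$\mathrm{Bit}_k$ takes expected time at most $\kappa^{\mathcal O(1)}\Lambda^{k+1}$, where $\Lambda=\mathcal O(n_1^2)$.*

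The next lemma shows that a number of scores depending only on $\varepsilon$ suffices to divide a resource among all $N$ items.

**Lemma 2.** *Fix a level $k$ and a resource star $S$, with measure $\nu$ on its stock vertices. Then $\int a^k\,d\nu\le1-4\sigma$. Furthermore, every $[0,1]$-valued function $a$ with $\int a\,d\nu\le\beta$ satisfies*
$$\int Z^k(p)\big(a(p)-a^k(p)\big)\,d\nu(p)\le2\theta Z^k(S).$$

### 4.3 Guarantee

Let $\bar z$, $\bar a$, and $\bar\Delta$ be the averages over $k=0,\dots,K-1$. Call an edge *bad* if $\bar\Delta(e)>3\sigma$.

**Lemma 3.** *We have $\Phi(\bar z,\bar a)\le\mathrm{OPT}_\beta+2\kappa^{-2}$. The bad edges have $\mu$-measure at most $\kappa^{-6}$.*

We state the main result in the original units.

**Theorem 2.** *In the setting of Section 3, let $\varepsilon,\delta\in(0,1/2]$. Alg. 1 always satisfies $x_t\le y_t\in\mathcal C_1$, and*
$$\mathbb E\sum_{t=1}^T\ell_t(y_t)\le(1+\varepsilon)\,\mathrm{OPT}_{1-\varepsilon}+\delta GD .$$
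*Its expected running time, including simulator calls, is $\big(MNT/(\varepsilon\delta)\big)^{\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

This also bounds the regret against the best policy for the same warehouse. Let $V_0=\mathbb E\sum_t\ell_t(\mathbf 0)$ be the loss of never ordering.

**Corollary 1.** *Under the same assumptions, $\mathbb E\sum_t\ell_t(y_t)-\mathrm{OPT}_1\le2\varepsilon V_0+\delta GD$.*

*Proof.* If $u$ is a policy in $\mathcal C_1$, then $(1-\varepsilon)u$ is a policy in $\mathcal C_{1-\varepsilon}$, because demand is nonnegative. Convexity gives $\mathrm{OPT}_{1-\varepsilon}\le(1-\varepsilon)\mathrm{OPT}_1+\varepsilon V_0$. Substitute this into Theorem 2. □

## 5 LOWER BOUND

We now show that $\mathrm{OPT}_{1-\varepsilon}$ in Theorem 2 cannot be replaced by $\mathrm{OPT}_1$, even at a much larger approximation ratio. The instances have the single constraint $\sum_iy^i\le D$. They use Newsvendor losses with zero holding costs and time-invariant penalties of at most $G=1$. The only observations are past demands.

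**Theorem 3.** *Let $q$ be a sufficiently large prime, and let $1\le J\le\log_2\log_2q$ be an integer. There is a family of such instances with $N=Jq^2+2$, $T=J+2$, and $D=2q^2$ that has the following property. If an algorithm makes at most $q^{J/4}$ simulator calls in expectation on every instance, then on some instance*
$$\mathbb E\sum_{t=1}^T\ell_t(y_t)\ \ge\ \frac{q^{2^{-J-1}}}{32\cdot4^J}\Big(\mathrm{OPT}_1+\frac1q\Big).$$

**Corollary 2.** *Write $n=NT/\delta$. Suppose that an algorithm guarantees expected loss at most $\alpha\,\mathrm{OPT}_1+\delta GD$ on these instances.*

1. *If it makes at most $n^c$ expected simulator calls for a constant $c>0$, then $\alpha\ge N^{c'}$ for infinitely many $N$, where $c'>0$ depends only on $c$.*
2. *If $\alpha$ is a constant, it needs $n^{\Omega(\log\log n)}$ expected simulator calls for infinitely many $n$.*

*Proof.* Take $\delta=1/(2q^3)$. Then $\delta GD=1/q$, and $q\le n\le q^6$ for large $q$. For the first claim, apply Theorem 3 with $J=\lceil24c\rceil$ and take $c'=2^{-J-3}$. For the second, use $J=\lfloor\frac12\log_2\log_2q\rfloor$. The factor in Theorem 3 is then at least $2^{\sqrt{\log_2q}/2}/(32\log_2q)$, which tends to infinity. □

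## 6 CONCLUSIONS AND LIMITATIONS

With a conditional simulator and separable losses, any fixed fraction of spare capacity permits a polynomial-time approximation scheme, up to an inverse-polynomial additive error. Without spare capacity, polynomially many samples force a polynomial approximation ratio.

Several limitations remain. The algorithm needs a correct simulator and observed demand, so it does not replace adversarial OIO guarantees based on censored feedback. The exponent of its running time is too large for direct use. Finally, we do not treat non-separable losses or fixed ordering costs, and we do not claim that the exponent $\log\log n$ in Corollary 2 is tight.

## REFERENCES

S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

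D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. In *ICALP*, 2019.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

M. Hihat, S. Gaïffas, G. Garrigos, and S. Bussy. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. In *NeurIPS*, 2023.

Ichikawa et al. Online inventory optimization in non-stationary environment. 2026.

E. Ignall and A. F. Veinott. Optimality of myopic inventory policies for several substitute products. *Management Science*, 15, 1969.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

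R. Levi, M. Pál, R. Roundy, and D. Shmoys. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 32, 2007.

R. Levi, R. Roundy, D. Shmoys, and V. A. Truong. Approximation algorithms for capacitated stochastic inventory control models. *Operations Research*, 56, 2008.

A. Muharremoglu and J. Tsitsiklis. A single-unit decomposition approach to multiechelon inventory systems. *Operations Research*, 56, 2008.

A. Pineci and Y. Xu. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679, 2026.

S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20, 1995.

C. Shi, W. Chen, and I. Duenyas. Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand. *Operations Research*, 64, 2016.

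D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28, 1985.

C. Swamy and D. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41, 2012.

J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

## A PROOFS OF THE LEMMAS IN SECTION 4.2

### A.1 Proof of Lemma 1

The output of $\mathrm{Gap}_k(e)$ has mean $\Delta^k(e)-\sigma$ and lies in $[-1-\sigma,1-\sigma]$. Recall that $\eta\le1/40$.

*Part 1.* The case $k=0$ holds because $\phi^0$ is constant. For $k\ge1$, a proposed edge $e$ is accepted with probability
$$\frac{1+\eta(\Delta^{k-1}(e)-\sigma)}{1+\eta}=\frac{\phi^k(e)}{(1+\eta)\phi^{k-1}(e)}\ge\frac12 .$$
By induction, the proposal has law proportional to $\phi^{k-1}dS$. Hence the accepted edge has law proportional to $\phi^kdS$.

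*Part 2.* Let $g_j=\mathbb E\hat g_j$. Part 1 and Eq. (3) give $Z^{j+1}(S)=Z^j(S)(1+\eta g_j)$. Thus
$$Y=\prod_{j<k}X_j,\qquad X_j=\frac{1+\eta\hat g_j}{1+\eta g_j}.$$
The factors are independent, have mean 1, and are at least $1/2$. Each sampled gap has variance at most 1, so
$$\operatorname{Var}X_j\le\frac{\eta^2}{(1-2\eta)^2n_1(k-j)^2}\le\frac{\gamma^2}{16(k-j)^2}.$$
We have $\mathbb E[1/X_j]=1+\mathbb E[(X_j-1)^2/X_j]\le1+2\operatorname{Var}X_j$. Therefore $\mathbb EY=1$ and $\mathbb E[1/Y]\le e^{\gamma^2/4}$.

Let $R$ be either $Y$ or $Y/Y'$. Both $\mathbb ER$ and $\mathbb E[1/R]$ are at most $e^{\gamma^2/4}$. By the Cauchy–Schwarz inequality,
$$(\mathbb E|R-1|)^2\le\mathbb ER\cdot\mathbb E\frac{(R-1)^2}R\le2e^{\gamma^2/4}\big(e^{\gamma^2/4}-1\big)\le\gamma^2 .$$

*Part 3.* Let $P=\kappa^{\mathcal O(1)}$ bound the non-recursive work of a call or a rejection trial. This includes the $n_0$ direct simulations for $\hat b$ and $\hat h$. Let $C_k$ be the maximum of $P$ and the supremum, over all arguments, of the expected times of $\mathrm{Draw}_k$ and $\mathrm{Bit}_k$.

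Drawing an edge and evaluating its gap at level $j$ takes expected time at most $4C_j$. By Wald's identity, $\mathrm{Draw}_k$ takes at most $8C_{k-1}$ for $k\ge1$. The routine $\mathrm{Mass}_k$ takes at most $P+4n_1\sum_{r=1}^kr^2C_{k-r}$. Since $\mathrm{Bit}_k$ makes $\mathcal O(n_1)$ calls to these two routines, there is an absolute constant $c\ge3$ with
$$C_k\le cn_1^2\Big(P+\sum_{r=1}^kr^2C_{k-r}\Big).$$
Put $\Lambda=3cn_1^2$. Since $\Lambda\ge8$, we have $\sum_{r\ge1}r^2\Lambda^{1-r}\le2$. Induction gives $C_k\le P\Lambda^{k+1}$. □

### A.2 Proof of Lemma 2

Set $\zeta(p)=Z^k(p)/Z^k(S)$. Then $\int\zeta\,d\nu=1$. By Lemma 1, the stock end of $\mathrm{Draw}_k(S)$ has law $\zeta\,d\nu$.

Let $\omega$ consist of a stock vertex together with the randomness of its score and tie-breaker. Let $\nu'$ be the product of $\nu$ and the law of this randomness. The score $\hat\zeta$ is a function of $\omega$, and Lemma 1 gives
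$$\int|\hat\zeta-\zeta|\,d\nu'\le\gamma,\qquad\text{and hence}\qquad\int\hat\zeta\,d\nu'\le2.\tag{4}$$
Let $F(\omega)$ be the $\nu'$-measure of the points ranked above $\omega$. The tie-breaker has no atoms, so $\nu'\{F\le c\}=\min(c,|\nu|)$ for every $c\ge0$.

Fix $\omega$ with $\hat\zeta(\omega)\ge\theta$. Then $\hat F$ averages $n_1$ independent terms in $[0,1/\theta]$. Its mean is the integral of $\zeta/\hat\zeta$ over the points ranked above $\omega$. By Eq. (4), this mean is within $\gamma/\theta$ of $F(\omega)$. The standard deviation of $\hat F$ is also at most $\gamma/\theta$. Markov's inequality yields
$$\mathbb P\big(|\hat F-F(\omega)|>\theta\big)\le2\gamma/\theta^2=\theta^2/2.\tag{5}$$

Let $\pi(\omega)$ be the probability of returning 1 given $\omega$. Averaging $\pi$ over the scoring randomness gives $a^k$. A point with $F>\beta+2\theta$ is accepted only if $\hat\zeta\ge\theta$ and the event in Eq. (5) occurs. Since $\nu'\{\hat\zeta\ge\theta\}\le2/\theta$,
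$$\int a^k\,d\nu\le\beta+2\theta+\frac2\theta\cdot\frac{\theta^2}2=\beta+3\theta=1-4\sigma .$$

For the second claim, the set $\{F\le\beta\}$ consists of the highest scores and has measure $\min(\beta,|\nu|)$. Hence $\int\hat\zeta a\,d\nu'\le\int_{\{F\le\beta\}}\hat\zeta\,d\nu'$. Points of this set with $\hat\zeta<\theta$ contribute at most $\theta$. By Eq. (5), all its other points have $\pi\ge1-\theta^2/2$. Therefore
$$\int\hat\zeta(a-\pi)\,d\nu'\le\theta+\theta^2 .$$
Since $|a-\pi|\le1$, replacing $\hat\zeta$ by $\zeta$ costs at most $\gamma$. Finally, $\theta+\theta^2+\gamma\le2\theta$. Multiplying by $Z^k(S)$ proves the claim. □

## B PROOF OF LEMMA 3

Fix a policy in $\mathcal C_\beta$, and let $(z^*,a^*)$ be its variables from Eq. (2). Put $W^k=\int\phi^k\,d\mu$, and consider the Lagrangian
$$\mathcal L^k(z,a)=\Phi(z,a)+\int\phi^k\Delta\,d\mu .$$
Let $\bar b^i_t$ and $\bar h^i_t$ be the conditional means of $b^i_t$ and $h^i_t$ given $\xi_{\le t}$. Group the edges by their endpoints. Up to a term independent of $(z,a)$, the Lagrangian equals
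$$\mathbb E\sum_{i,t}\int_0^1\Big[(Z^k-\bar b^i_t)\,z^i_t+(\bar h^i_t-Z^k)\,a^{0,i}_t-\sum_{m\ge1}A_{mi}Z^k\,a^{m,i}_t\Big]dv .$$
Each $Z^k$ is evaluated at the vertex of the variable that it multiplies. The total of $Z^k$ over order vertices is $W^k$. Its total over stock vertices, weighted by $A_{mi}$, is at most $W^k$.

At an order vertex, let $\hat Z$ be the estimated mass and $\hat z$ the returned bit. The rule ensures $(\hat Z-\hat b)(\hat z-z^*)\le0$. Taking expectations and using Lemma 1,
$$(Z^k-\bar b)(z^k-z^*)\le\mathbb E|\hat Z-Z^k|+\mathbb E|\hat b-\bar b|\le\gamma Z^k+\kappa^{-6}.$$
The same bound holds for $(\bar h-Z^k)(a^k-a^*)$ at stock vertices with $m=0$. For $m\ge1$, we apply Lemma 2. Summing gives
$$\mathcal L^k(z^k,a^k)\le\mathcal L^k(z^*,a^*)+(\gamma+2\theta)W^k+2NT\kappa^{-6}\le\Phi(z^*,a^*)+\sigma W^k+\kappa^{-2}.$$
The last step uses that the gap of $(z^*,a^*)$ is nonpositive. By Eq. (3), this inequality reads
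$$\Phi(z^k,a^k)+\frac{W^{k+1}-W^k}\eta\le\Phi(z^*,a^*)+\kappa^{-2}.$$
Average over $k$. Since $\Phi$ is affine, $W^0\le\kappa^{-2}$, and $\eta K\ge1$, we obtain
$$\Phi(\bar z,\bar a)+\frac{W^K}{\eta K}\le\Phi(z^*,a^*)+2\kappa^{-2}.\tag{6}$$
Taking the infimum over policies proves the first claim.

Any two values of $\Phi$ differ by at most $NT$. Thus Eq. (6) also gives $W^K\le\eta K\kappa$. For $|x|\le2$, we have $\ln(1+\eta x)\ge\eta x-4\eta^2=\eta(x-\sigma)$. Hence
$$\phi^K\ge\kappa^{-4}\exp\big(\eta K(\bar\Delta-2\sigma)\big).$$
Put $\lambda=\eta K\sigma\ge24\ln\kappa$. Every bad edge has $\phi^K\ge\kappa^{-4}e^\lambda$. Since $\eta K=\lambda/\sigma\le\kappa\lambda$, the bad edges have measure at most
$$\kappa^4e^{-\lambda}W^K\le\kappa^6\lambda e^{-\lambda}\le\kappa^6e^{-\lambda/2}\le\kappa^{-6}.\qquad\square$$

## C PROOF OF THEOREM 2

*Feasibility and time.* The set $\mathcal C_1$ is closed under decreasing coordinates toward zero. So $x_t\in\mathcal C_1$ by induction, and step 4 is always feasible. Alg. 1 makes $NTn_0^2$ calls to $\mathrm{Bit}_k$ with $k<K$. We have $\Lambda=\varepsilon^{-\mathcal O(1)}$ and $K=\mathcal O(\varepsilon^{-2}\log\kappa)$, so Lemma 1 gives the time bound.

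*Targets.* Define $\bar y^i_t=\int_0^1\psi(\bar z^i_t(v))\,dv$. The function $\psi$ is 2-Lipschitz and maps $[0,1]$ into $[0,1]$. Each of the two averages in Alg. 1 has standard deviation at most $1/(2\sqrt{n_0})$. Thus
$$\mathbb E|\hat y^i_t-\bar y^i_t|\le2\kappa^{-6}.\tag{7}$$

*Carryover.* Let $w^i_t=\max_{s\le t}(\hat y^i_s-d^i_{s:t})^+\le1$. Induction on $t$ shows that $y_t\le x_t\vee\hat y_t\le w_t$. Put
$$\tilde a^{m,i}_t=\min\big(1,\ \bar a^{m,i}_t/(1-3\sigma)\big).$$
On an edge that is not bad, $\psi(\bar z^i_s(v))\le\tilde a^{m,i}_t(v-d^i_{s:t})$. Since $\psi\le1$, we also have
$$(\bar y^i_s-d^i_{s:t})^+\le\int_{(d^i_{s:t},1]}\psi(\bar z^i_s(v))\,dv .$$
Consequently, for every $m$,
$$w^i_t\le\int_0^1\tilde a^{m,i}_t\,dv+E^{m,i}_t,\tag{8}$$
where
$$E^{m,i}_t=\sum_{s\le t}\Big(|\hat y^i_s-\bar y^i_s|+\int_0^1\mathbf 1[(m,i,s,t,v,\xi_{\le t})\text{ is bad}]\,dv\Big).$$
Lemma 3 and Eq. (7) give
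$$\mathbb E\sum_{m,i,t}A_{mi}E^{m,i}_t\le2\kappa^{-6}\kappa^2+\kappa^{-6}\le3\kappa^{-4}.\tag{9}$$

*Skipped orders.* For $m\ge1$, Eq. (8) and Lemma 2 imply
$$\sum_iA_{mi}w^i_t\le\frac{1-4\sigma}{1-3\sigma}+\sum_iA_{mi}E^{m,i}_t\le1-\sigma+\sum_iA_{mi}E^{m,i}_t .$$
So the test in step 4 fails only if $\sum_{m,i}A_{mi}E^{m,i}_t>\sigma$. By Eq. (9) and Markov's inequality, the expected number of such rounds is at most $3\kappa^{-4}/\sigma$.

*Loss.* Let $f:(0,1]\to[0,1]$ have integral $y$. Because $h^i_t$ is nondecreasing and $b^i_t$ is nonincreasing,
$$\int_0^yh^i_t\le\int_0^1h^i_tf,\qquad\int_y^1b^i_t\le\int_0^1b^i_t(1-f).$$
Apply the first inequality with $f=\tilde a^{0,i}_t$, and use Eq. (8):
$$\int_0^{y^i_t}h^i_t\le\frac1{1-3\sigma}\int_0^1h^i_t\,\bar a^{0,i}_t+E^{0,i}_t .$$
If the test in step 4 succeeds, then $y_t\ge\hat y_t$. Apply the second inequality with $f=\psi(\bar z^i_t)$, and use $1-\psi(z)\le(1-z)/(1-3\sigma)$:
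$$\int_{y^i_t}^1b^i_t\le\frac1{1-3\sigma}\int_0^1b^i_t(1-\bar z^i_t)+|\hat y^i_t-\bar y^i_t| .$$
If the test fails, these shortage terms sum to at most $N$ in that round.

We add these bounds using Eq. (1), $\min\ell^i_t\ge0$, and $1/(1-3\sigma)\le1+\varepsilon$:
$$\mathbb E\sum_t\ell_t(y_t)\le(1+\varepsilon)\Phi(\bar z,\bar a)+3\kappa^{-4}+2NT\kappa^{-6}+\frac{3N\kappa^{-4}}\sigma .$$
By Lemma 3, the right-hand side is at most $(1+\varepsilon)\mathrm{OPT}_\beta+11\kappa^{-2}$. Since $11\kappa^{-2}\le\delta$, the theorem follows. □

## D PROOF OF THEOREM 3

### D.1 The Instances

Call the elements of $\mathbb F_q^2$ *points*, and call the $q^2$ graphs of affine functions *lines*. Each line has $q$ points, each point lies on $q$ lines, and two lines share at most one point. Set
$$\rho_j=q^{-2^{-j}}\quad(1\le j\le J),\qquad\lambda_j=q^{-1+2^{-j}}\quad(0\le j\le J),\qquad R=q^{2^{-J}}.$$
Then
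$$q^{-1/2}\le\rho_j\le\tfrac12,\qquad\lambda_0=1,\qquad\lambda_j=\rho_j\lambda_{j-1},\qquad\rho_j\lambda_j=\frac1q,\qquad\lambda_J=\frac Rq .$$
Define $p_j$ by $(1-p_j)^q=1-\rho_j$. It satisfies $qp_j\le-\ln(1-\rho_j)\le2\rho_j\le1$.

Consider the complete tree of height $J$ in which the children of each node are indexed by the lines. Leaves have height 0. Every node has a type, *cheap* or *costly*. Given the type of the root, generate the other types downward, independently at different nodes.

- A cheap node of height $j\ge1$ draws a set $U$ that contains each point independently with probability $p_j$. Its child $e$ is costly exactly when $e\cap U\ne\emptyset$.
- A costly node of height $j\ge1$ makes each child costly independently with probability $\rho_j$.

Each resulting labeling defines an instance. There is a *first item*, an item $(j,v)$ for each $j\in[J]$ and each point $v$, and a *last item*. Each item has demand in only one round. All randomness of a round is revealed after its order.

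1. In the first round, the first item has demand 0 or 1 with equal probability. Its penalty is $\sqrt R/q$.
2. The next $J$ rounds correspond to $j=J,\dots,1$. A fresh uniform line $e_j$ is drawn, and item $(j,v)$ has demand $\mathbf 1[v\notin e_j]$. Its penalty is $\lambda_j/(q-1)$.
3. In the last round, the last item has demand $D-Jq$ if the leaf $(e_J,\dots,e_1)$ is costly, and 0 otherwise. Its penalty is 1.

Only the last demand depends on the labeling. A simulator call at any history can therefore be answered with at most one query to the type of a leaf.

For a given policy, define the *shortfall* of an item as $(1-y)^+$, where $y$ is its stock in its own round. Write $s_0$ for the first item and $s_{j,v}$ for item $(j,v)$, and put $s_j(e)=\sum_{v\in e}s_{j,v}$. The conditional expected loss is $s_0\sqrt R/(2q)$ in the first round and $(\lambda_j/q)\sum_vs_{j,v}$ in the round of level $j$.

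Suppose that the first demand is 0. The first item and the items on the drawn lines then remain unsold. They occupy at least $Jq+1-s_0-\sum_js_j(e_j)$ units of space. At a costly leaf, the last round therefore loses at least
$$\Big(1-s_0-\sum_js_j(e_j)\Big)^+.\tag{10}$$

### D.2 The Two Root Types Have Different Values

**Lemma 4.** *Every instance has $\mathrm{OPT}_1\le\sqrt R/(2q)$. With a cheap root, the mean of $\mathrm{OPT}_1$ over labelings is at most $2J/q$.*

*Proof.* Consider policies that stock every item except the last at level 0 or 1 in its own round, and then fill the warehouse with the last item in the last round. They are feasible because $1+Jq+q^2\le D$. Such a policy loses nothing in the last round if it omitted the first item or an item on a drawn line.

Omitting only the first item proves the first claim.

For a cheap root, stock the first item. As long as all nodes visited are cheap, omit exactly the items in the current set $U$. After reaching a costly node, omit nothing. If the leaf is costly, the line leading to the first costly node on the path meets its parent's set $U$. So the last round never incurs a loss. The mean total loss is at most
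$$\sum_j\frac{\lambda_j}q\,q^2p_j\le\sum_j2\lambda_j\rho_j=\frac{2J}q.\qquad\square$$

Call a labeling *regular* if, at every costly node of height $j\ge1$, every point lies on between $\rho_jq/2$ and $2\rho_jq$ costly lines. We have $\rho_jq\ge\sqrt q$. By Chernoff's bound and a union bound, the probability of an irregular labeling is at most $4q^{2J}e^{-\sqrt q/8}$. This is at most $1/8$ for large $q$, uniformly over the allowed values of $J$.

**Lemma 5.** *Fix a regular labeling with a costly root. Conditionally on the first order and on the first demand being 0, every algorithm has expected loss at least $4^{-J}\lambda_J(1-s_0)$.*

*Proof.* Suppose that play reaches a costly node of height $j$, and let $\tau=1-s_0-\sum_{j'>j}s_{j'}(e_{j'})$. We show by induction that the conditional expected remaining loss is at least $4^{-j}\lambda_j\tau^+$.

For $j=0$, this is Eq. (10). For $j\ge1$, we may assume $\tau\ge0$. Condition on the current order. The next line is uniform, so the expected remaining loss is at least
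$$\frac{\lambda_j}q\sum_vs_{j,v}+\frac{4^{1-j}\lambda_{j-1}}{q^2}\sum_{e\text{ costly}}\big(\tau-s_j(e)\big)^+ .$$
By regularity, at least $\rho_jq^2/2$ lines are costly, and each point lies on at most $2\rho_jq$ of them. Using $x^+\ge x/2$, the expression is at least
$$\frac{\lambda_j}q\sum_vs_{j,v}+\frac{4^{1-j}\lambda_{j-1}}{2q^2}\Big(\frac{\rho_jq^2}2\,\tau-2\rho_jq\sum_vs_{j,v}\Big)\ \ge\ 4^{-j}\lambda_j\tau .$$
The last step uses $\lambda_j=\rho_j\lambda_{j-1}$. Taking $j=J$ proves the lemma. □

### D.3 The Two Root Types Are Hard to Distinguish

Let $r=\lfloor q^{1/3}\rfloor$.

**Lemma 6.** *Suppose that an algorithm makes at most $Q$ adaptive leaf queries in expectation on every labeling. Its output laws under the two root types have total variation distance at most $Q(3/r)^J$.*

*Proof.* Fix a height $j\ge1$. Let $P_0$ and $P_1$ be the laws of the children's types at a cheap node and a costly node, respectively. We first show that every assignment $\chi$ of types to at most $r$ distinct lines satisfies
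$$P_0(\chi)\ge(1-2/r)P_1(\chi).\tag{11}$$

Let $I$ be the set of points that lie on at least two of these lines. Since $|I|\le r^2$ and $p_j\le1/q$, the set $U$ avoids $I$ with probability at least $1-r^2/q$. Given this event, the lines are hit independently through their points outside $I$.

A line has $q'\ge q-r$ such points. It is missed with probability at least $1-\rho_j$. By concavity in $q'$, it is hit with probability $1-(1-p_j)^{q'}\ge(q'/q)\rho_j$. Thus
$$P_0(\chi)\ge(1-r^2/q)(1-r/q)^rP_1(\chi)\ge(1-2r^2/q)P_1(\chi).$$
This proves Eq. (11), since $r^3\le q$.

Next, we answer queries about types at height $j-1$ using few queries at height $j$. Each node of height $j$, with unknown type $b\in\{0,1\}$, runs the following procedure independently. Repeated queries receive their earlier answers. At the first query about one of its children, the node tosses a coin that shows heads with probability $2/r$.

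- On tails, it answers the first $r$ distinct queries according to $P_1$, without querying $b$.
- On heads, it queries $b$. It answers the first $r$ distinct queries according to $\tilde P_b=\frac r2\big(P_b-(1-\frac2r)P_1\big)$. By Eq. (11), the marginals of this signed measure on at most $r$ lines are consistent probability laws. They can therefore be sampled one answer at a time.
- From the $(r+1)$-st distinct query on, it queries $b$ if it has not yet done so. It answers according to $P_b$, conditioned on the earlier answers.

Any prescribed answers to any prescribed sequence of queries occur with exactly their probability under $P_b$. Given the types at height $j$, different sibling groups are independent. So the procedure reproduces the law of the whole adaptive transcript.

A node queries its own type only after heads, or after receiving more than $r$ queries. The expected number of queries is therefore multiplied by at most $2/r+1/r=3/r$.

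Apply this transformation for $j=1,\dots,J$. The resulting algorithm has the same output law and queries the root with probability at most $Q(3/r)^J$. Until that query, its execution does not depend on the root type. □

### D.4 Completing the Proof

For large $q$, we have $3q^{1/4}/r\le1/8$. Apply Lemma 6 with $Q=q^{J/4}$ to the computation of the first order. The probabilities of the event $\{s_0\ge1/2\}$ under the two root types differ by at most $1/8$.

*Case 1: the event has probability at least $1/2$ under a cheap root.* The mean loss of the first round under a cheap root is at least $\sqrt R/(8q)$. By Lemma 4, the mean of $\mathrm{OPT}_1+1/q$ is at most $(2J+1)/q$. The ratio of these means is at least $\sqrt R/(8(2J+1))$.

*Case 2: the event has probability less than $1/2$ under a cheap root.* Under a costly root, the labeling is regular and $s_0<1/2$ with probability at least $1/2-1/8-1/8=1/4$. Independently, the first demand is 0 with probability $1/2$. By Lemma 5, the mean loss is at least $4^{-J}R/(16q)$. By Lemma 4, $\mathrm{OPT}_1+1/q\le2\sqrt R/q$ on every instance.

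In both cases, the ratio of the means is at least $\sqrt R/(32\cdot4^J)$. Some labeling attains at least this ratio. Since $\sqrt R=q^{2^{-J-1}}$, the theorem follows. □
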